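# The sample complexity of enumerating the local minima of a Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy function evaluations are needed to enumerate the local minima of a function drawn from a Gaussian process (GP). Inatsu, Sugita, Toyoura and Takeuchi showed that accuracy $\epsilon$ is reached once the number of evaluations exceeds roughly $\epsilon^{-10}$ times the maximum information gain. Let $\epsilon_1$ be the gradient tolerance, $\epsilon_2\ge0$ the Hessian tolerance and $\delta$ the error probability. For Matérn kernels of smoothness $\nu>2$, in every dimension, we prove that the optimal expected number of evaluations has order
$$\Big(\frac{\log(1/\delta)}{\epsilon_1^{2}}\Big)^{\frac{\nu}{\nu-1}}+\max\{\epsilon_2,\sqrt\delta\}^{-\frac{\max\{4,\nu+1\}}{\nu-2}} .$$
The first term is sharp up to constants and the second up to logarithmic factors. For the Gaussian kernel, with equal tolerances and $\delta$ at least a fixed power of $\epsilon$, the exact order is $\epsilon^{-2}\log(1/\delta)\,(\log(1/\epsilon)/\log\log(1/\epsilon))^2$.

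## 1. Introduction

The local minima of an energy function are the stable states of the system it describes, so one often wants all of them. When evaluations are costly and noisy, it matters how many an active learning (AL) method needs.

Inatsu et al. [1] posed this problem under a GP prior. Their method, ALOE, classifies points using confidence intervals (CIs) for the gradient and for the smallest Hessian eigenvalue. Their Theorems 4.1 and 4.2 (C.1 and C.2 for infinite candidate sets) guarantee accuracy $\epsilon$ once $T/\kappa_T$ exceeds $\epsilon^{-10}$, up to logarithms. Here $T$ is the number of evaluations and $\kappa_T$ is the maximum information gain. They give no lower bound.

That analysis waits until both derivatives are known everywhere. A precise gradient is needed only near critical points, and a precise Hessian only near critical points that are almost degenerate. Such points are rare but expensive. We compute both costs and show that no method can avoid either.

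**Related works.** For a single nondegenerate extremum of a $\nu$-smooth function, the sequential minimax location error is $n^{-(\nu-1)/(2\nu)}$ [2, 3]. Belitser, Ghosal and van Zanten [4] attain it by fitting polynomials on shrinking windows. The exponent of our first term is therefore classical, and our local fits follow their idea. Those results assume a unique extremum with a definite Hessian, and minimax lower bounds do not imply lower bounds under a prior. Safey El Din, Scholten and Trélat [5] compute all local minimizers of a Morse function, in a model where the user controls the evaluation error.

Adaptive cell refinement is established in level set estimation [6, 7]. Posterior variances of GP gradients are studied in [8, 9]. For the Gaussian kernel, von Rohr, Vernade and Fiedler [9] use Chebyshev interpolation of degree $q\asymp\log n/\log\log n$ to place the best variance after $n$ evaluations between orders $1/n$ and $q^4/n$. We use the same degree with Riesz's formula, and our estimates show that the order on a bounded domain is $q^2/n$. Our treatment of nearly degenerate points draws on the Kac–Rice method [10], quantitative Bulinskaya lemmas [11] and Cameron–Martin perturbations of Gaussian fields [12].

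**Our contribution.** We give a method with the accuracy guarantee of [1] whose expected cost involves no information gain and has exponents independent of the dimension. It also permits $\epsilon_2=0$, so that no point of the target set is missed. For Matérn and Gaussian kernels we prove lower bounds with the same exponents for all adaptive methods. To our knowledge these are the first lower bounds for this problem. With equal tolerances and $\delta=\epsilon^2$, the optimal exponent changes form at $\nu=3$ and at $\nu=2+\sqrt3$.

## 2. Preliminaries

**Problem setting.** Let $\mathcal X=[-1,1]^d$, and let $D$ be a compact set containing $\mathcal X$ in its interior. Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$. A method, possibly randomized, chooses points $x_t\in D$ sequentially and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. It stops at a time $T$ and returns a set $\widehat S\subset\mathcal X$. Membership in $\widehat S$ is assumed jointly Borel in the point and the data, and probability spaces are complete.

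Write $\lambda_f(x)$ for the smallest eigenvalue of $\nabla^2f(x)$, and put
$$S=\{x\in\mathcal X:\nabla f(x)=0,\ \lambda_f(x)>0\}.$$

**Definition 2.1.** The set $\widehat S$ is *accurate for $f$* if
$$\{x\in S:\lambda_f(x)\ge\epsilon_2\}\subset\widehat S\subset\{x\in\mathcal X:\max_i|\partial_if(x)|<\epsilon_1,\ \lambda_f(x)>-\epsilon_2\}.$$
Let $N^*$ be the infimum of $\mathrm E\,T$ over methods that are accurate with probability at least $1-\delta$. Probabilities and expectations include the prior.

This is the guarantee of [1]. Intersecting $\widehat S$ with a finite candidate set gives the finite version considered there.

Constants $c,C>0$ may change from line to line and depend only on $k,d,D,\sigma$ and the exponent $\nu$ below. We assume throughout that $\epsilon_1,\delta\in(0,c_0]$ and $\epsilon_2\in[0,c_0]$ for a small constant $c_0$. Set
$$L=\log(1/\delta),\qquad \rho=\max\{\epsilon_2,\sqrt\delta\}.$$
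A *cell of level* $j\ge0$ is a closed dyadic cube in $\mathcal X$ of side $h_j=2^{-j}$.

**GP derivatives.** Fix $\nu>2$ and $m=\lfloor\nu\rfloor+1$. Let $\Delta_v^m$ be the $m$th difference with step $v$. The upper bounds use two assumptions.

- **(B1)** The kernel is continuous, $\mathrm{Var}\,f(x)\le C$, and $\mathrm{Var}\,\Delta_v^mf(x)\le C|v|^{2\nu}$ for all $x,v\in\mathbb R^d$.
- **(B2)** For each $x\in\mathcal X$, the distinct first and second partial derivatives of $f$ at $x$ have a nonsingular covariance matrix.

Assumption (B2) is not made in [1]. Both assumptions hold for the Matérn-$\nu$ kernel, and they hold with every $\nu$ for the Gaussian kernel $\sigma_f^2\exp(-|x-x'|^2/2\ell^2)$; see Appendix D.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|_k$. We use the following standard facts [13, 14].

- **(G1)** A centered Gaussian element $X$ of a separable Banach space with $\mathrm E\|X\|\le K$ satisfies $\mathrm P(\|X\|\ge t)\le Ce^{-ct^2/K^2}$.
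- **(G2)** If a centered GP on the unit cube has $\mathrm{sd}\,X(x)\le K$ and $\mathrm{sd}(X(x)-X(x'))\le K|x-x'|^\alpha$ with $\alpha>0$, then it has a continuous version with $\mathrm E\sup|X|\le C_\alpha K$.
- **(G3)** The standard deviation of a continuous linear functional of $f$ is its supremum over the unit ball of $\mathcal H$. The support of $f$ is the closure of $\mathcal H$.
- **(G4)** For linearly independent $\phi_1,\dots,\phi_q\in\mathcal H$, one can write $f=f^0+\sum_i\xi_i\phi_i$ with $\xi$ independent of $f^0$. The vector $\xi$ is centered normal, and its covariance is the inverse Gram matrix. By Hadamard's inequality, its density is at most $\prod_i\|\phi_i\|_k$.
- **(G5)** After $n$ adaptive evaluations the posterior is Gaussian. Its Hilbert space is $\mathcal H$ with norm $\|\phi\|_n^2=\|\phi\|_k^2+\sigma^{-2}\sum_{t\le n}\phi(x_t)^2$.

**Lemma 2.1.** Under (B1), $f$ has $C^2$ paths and $\mathrm E\|f\|_{C^2(\mathcal X)}<\infty$. The same holds with $C^3$ if $\nu>3$. For every cell $R$ of side $r$,
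$$\mathrm E\sup_{x,x'\in R}\|\nabla^2f(x)-\nabla^2f(x')\|\le C\mu(r),\qquad \mu(r)=r^{\min\{\nu-2,1\}}\log(e/r).$$

The proof is in Appendix C. We call this supremum the oscillation of the Hessian on $R$.

By (B2) and continuity, the density of $(\nabla f(x),\nabla^2f(x))$ at $(g,H)$ is at most $Ce^{-c\|H\|^2}$, uniformly for $x$ in a compact neighborhood $\mathcal X^+$ of $\mathcal X$. Moreover,
$$\int_{|\lambda_{\min}(H)|\le u}(1+\|H\|)^de^{-c\|H\|^2}\,dH\le Cu. \tag{2.1}$$
Indeed, write $H=H_0+tI$ with $\operatorname{tr}H_0=0$. The integrand is at most $Ce^{-c\|H_0\|^2}$, and $t$ is confined to an interval of length $2u$.

## 3. Proposed method

### 3.1. Local estimates of GP derivatives

Let $Q$ be a cell of level $j$. Evaluate $f$ exactly $\lceil h_j^{-2\nu}\rceil$ times at each node of the equispaced tensor grid of $m^d$ points in $Q$. Let $p_Q$ be the polynomial of degree less than $m$ in each variable that interpolates the node averages. The default gradient estimate and its parameters are
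$$G_Q=\nabla p_Q,\qquad\theta=\nu-2,\qquad u_j=h_j^{1+\theta},\qquad n_j=h_j^{-2\nu}.$$

For the Gaussian kernel we use a different $G_Q$. With a large constant $C_1$, put
$$\theta=1,\qquad u_j=h_j^2,\qquad q=\lceil C_1(j+2)/\log(j+2)\rceil,\qquad n_j=q^2u_j^{-2}.$$
Choose $r_0>0$ so that the closed $r_0$-neighborhood of $\mathcal X$ lies in $D$. Riesz's interpolation formula [15], applied to $P(r_0\sin\vartheta)$, states that every polynomial $P$ of degree at most $q$ satisfies
$$P'(0)=\sum_{l=1}^{2q}w_lP(r_0\sin\vartheta_l),\qquad \vartheta_l=\frac{(2l-1)\pi}{2q},\qquad w_l=\frac{(-1)^{l+1}}{4r_0q\sin^2(\vartheta_l/2)}, \tag{3.1}$$
and that $\sum_l|w_l|=q/r_0$. For each vertex $z$ of $Q$, each coordinate $i$ and each $l$, average $\lceil q|w_l|u_j^{-2}\rceil$ evaluations at $z+r_0\sin(\vartheta_l)e_i$. Combine these averages with the weights $w_l$ to estimate $\partial_if(z)$. Let $G_Q$ be the multilinear interpolant of the vertex estimates.

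**Lemma 3.1.** Under (B1),
$$\mathrm E\sup_Q|\nabla(p_Q-f)|\le Ch_j^{\nu-1},\qquad \mathrm E\sup_Q\|\nabla^2(p_Q-f)\|\le Ch_j^{\nu-2}.$$
In both constructions, $G_Q$ uses at most $Cn_j$ evaluations and $\mathrm E\sup_Q|G_Q-\nabla f|\le Cu_j$.

The proof is in Appendix C.

### 3.2. Local minimum estimation by cell refinement

Let $C_0$ be a large constant. Let $J$ be the least level with $2C_0\sqrt L\,u_J<\epsilon_1$, and put $\beta_j=C_0\sqrt{L+J-j}$. Put $v_j=h_j^{\nu-2}$, and let $J'$ be the least level with $2Lv_{J'}<\rho/L$.

**Algorithm 1.** Each pass starts with the level-0 cells active and uses fresh evaluations.

1. *Gradient pass.* For each active cell $Q$, of level $j$, compute
$$Z_Q=\{x\in Q:|G_Q(x)|\le\beta_ju_j\}.$$
If $j<J$ and $Z_Q\neq\emptyset$, activate the $2^d$ children of $Q$. Let $\widehat S^{(1)}$ be the union of $Z_Q$ over the active cells of level $J$.

2. *Hessian pass.* Start with $\widehat S^{(2)}=\emptyset$. For each active cell $Q$, of level $j$, compute
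$$U_Q=\{x\in Q:|\nabla p_Q(x)|\le Lh_jv_j,\ |\lambda_{p_Q}(x)|\le Lv_j\}.$$
If $j<J'$ and $U_Q\neq\emptyset$, activate the children. Otherwise call $Q$ a leaf and add $\{x\in Q:\lambda_{p_Q}(x)>Lv_j\}$ to $\widehat S^{(2)}$.

3. Return $\widehat S=\widehat S^{(1)}\cap\widehat S^{(2)}$.

In the analysis we draw the noise for every cell and pass in advance. Then $G_Q$ and $p_Q$ are defined for all cells, active or not, and are jointly Gaussian with $f$.

## 4. Theoretical results

The final width $\beta_J$ contains no union bound over cells. This is possible because an estimate has to be correct only where the gradient is small, and the next lemma combines the two events.

**Lemma 4.1.** Let $(X,Y)$ be jointly centered Gaussian. Suppose that $X$ takes values in a separable Banach space with $\mathrm E\|X\|\le C$, and that $Y\in\mathbb R^q$, $q\le d$, has covariance at least $cI$. Then, for $\tau>0$ and $t\ge0$,
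$$\mathrm P\big(|Y|\le\tau(1+\|X\|),\ \|X\|\ge t\big)\le C\tau^qe^{-ct^2}.$$

*Proof.* Write $Y=\Sigma^{1/2}\xi$ with $\xi$ standard normal. Then $\mathrm E[X|Y]=\sum_i\xi_iX_i$ with deterministic $X_i$. Since $\xi_iX_i=\mathrm E[X|\xi_i]$, Jensen's inequality gives $\|X_i\|\le C$. Hence $\|\mathrm E[X|Y]\|\le C_2|Y|$ for a constant $C_2$. The residual $X'=X-\mathrm E[X|Y]$ is independent of $Y$, and $\mathrm E\|X'\|\le C$.

If $\tau>1/(2C_2)$, the claim follows from (G1). Otherwise the event implies $1+\|X\|\le V:=2(1+\|X'\|)$, and so $|Y|\le\tau V$ and $V\ge t$. As $Y$ has a bounded density, the probability is at most $C\tau^q\,\mathrm E[V^q;V\ge t]$. Now apply (G1) to $X'$. ∎

**Theorem 4.1.** Under (B1) and (B2), Algorithm 1 is accurate with probability at least $1-\delta$.

*Proof.* For a cell $Q$ of level $j\le J$, put $W_Q=u_j^{-1}\sup_Q|G_Q-\nabla f|$. Let $\mathcal E_Q$ be the event that $Z_Q\ne\emptyset$ or that $\nabla f$ has a zero in $Q$. On $\mathcal E_Q$, the center $z$ of $Q$ satisfies
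$$|\nabla f(z)|\le(\beta_j+W_Q)u_j+\sqrt d\,h_j\sup_Q\|\nabla^2f\|.$$
Apply Lemma 4.1 with $Y=\nabla f(z)$ and $X=(u_j^{-1}(G_Q-\nabla f),\nabla^2f)$, normed by the sum of the two suprema over $Q$. With constants independent of $C_0$, this gives
$$\mathrm P(\mathcal E_Q,\ W_Q\ge t)\le Ch_j^d(1+\beta_jh_j^\theta)^de^{-ct^2}. \tag{4.1}$$
There are $(2/h_j)^d$ cells of level $j$. For large $C_0$, the probability that some cell satisfies both $\mathcal E_Q$ and $W_Q\ge\beta_j$ is therefore at most
$$C\sum_{j\le J}(1+\beta_j)^de^{-c\beta_j^2}\le C\sum_{i\ge0}e^{-cC_0^2(L+i)}\le\delta/2 .$$
Outside this event, each zero of $\nabla f$ lies in $Z_Q$ for every cell $Q$ containing it, and so belongs to $\widehat S^{(1)}$. Also $|\nabla f|\le2\beta_Ju_J<\epsilon_1$ on $\widehat S^{(1)}$.

For the Hessian pass, let $\mathcal A$ be the event that the following all hold:

- $|\nabla(p_Q-f)|\le Lh_jv_j$ and $\|\nabla^2(p_Q-f)\|\le Lv_j$ on every cell $Q$ of level $j\le J'$;
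- $\|\nabla^2f\|\le L$ on $\mathcal X$;
- the Hessian oscillates by at most $L\mu(r)$ on every cell of side $r\ge\min\{h_{J'},v_{J'}\}/2$.

Since $\rho\ge\sqrt\delta$, all these cells have side at least $\delta^C$. Lemmas 2.1 and 3.1 and (G1) give
$$\mathrm P(\mathcal A^c)\le\delta^{-C}e^{-cL^2}\le\delta/4. \tag{4.2}$$

On $\mathcal A$, Weyl's inequality gives $\lambda_f>0$ on $\widehat S^{(2)}$. Let $x\in S$ lie in a leaf $Q$ of level $j$. Then $|\nabla p_Q(x)|\le Lh_jv_j$ and $\lambda_{p_Q}(x)>-Lv_j$. If $j<J'$, then $U_Q=\emptyset$ forces $x\in\widehat S^{(2)}$. If $j=J'$, then $x\in\widehat S^{(2)}$ whenever $\lambda_f(x)\ge\rho/L$. This proves the theorem when $\rho=\epsilon_2$.

When $\rho=\sqrt\delta$, we must also exclude minima with $\lambda_f<u:=\sqrt\delta/L$. Let $B_s$ be a ball of radius $s$. If such a minimum exists, the inverse function theorem gives
$$1\le\liminf_{s\to0}\frac1{|B_s|}\int_{\mathcal X^+}\mathbf 1\{|\nabla f|<s,\ 0<\lambda_f<u\}\,|\det\nabla^2f|\,dx .$$
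The determinant here is at most $u\|\nabla^2f\|^{d-1}$. By Fatou's lemma and (2.1), the right side has expectation at most $Cu^2\le\delta/4$. ∎

To state the cost, define
$$a=\frac{2\nu}{\nu-1},\qquad b=\frac{\max\{4,\nu+1\}}{\nu-2},\qquad\Psi(u)=u^{-a}.$$
For the Gaussian kernel define instead
$$a=2,\qquad b=1,\qquad\Psi(u)=\frac1{u^2}\Big(\frac{\log(1/u)}{\log\log(1/u)}\Big)^2 .$$

**Theorem 4.2.** Under (B1) and (B2), Algorithm 1 satisfies
$$\mathrm E\,T\le C\,\Psi(\epsilon_1/\sqrt L)+L^C\rho^{-b}.$$
For the Gaussian kernel this holds with $b$ replaced by any fixed $b'>1$, provided the Hessian pass uses a large enough $\nu$.

**Theorem 4.3.** For the Matérn kernel with $\nu>2$ and for the Gaussian kernel,
$$N^*\ge c\,\Psi(\epsilon_1/\sqrt L)+\frac{\rho^{-b}}{\log^C(1/\rho)} .$$

The proofs are in Appendices A and B. Comparing the two terms gives the following.

**Corollary 4.1.** Consider the kernels of Theorem 4.3.

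1. Fix $0<p<a/b$ and $p'>0$. If $\rho\ge\epsilon_1^{p}$ and $\delta\ge\epsilon_1^{p'}$, then $N^*\asymp\Psi(\epsilon_1/\sqrt L)$, with constants depending also on $p,p'$. This covers fixed $\delta$ and any $\epsilon_2\ge0$ as $\epsilon_1\to0$. It also covers $\epsilon_1=\epsilon_2$ for the Gaussian kernel and for $\nu>2+\sqrt3$.

2. For the Matérn kernel, let $\epsilon_1=\epsilon_2=\epsilon$ and $\delta=\epsilon^{p'}$ with fixed $p'\ge2$. Up to powers of $\log(1/\epsilon)$,
$$N^*=\begin{cases}\epsilon^{-4/(\nu-2)},&2<\nu\le3,\\ \epsilon^{-(\nu+1)/(\nu-2)},&3\le\nu\le2+\sqrt3,\\ \epsilon^{-2\nu/(\nu-1)},&\nu\ge2+\sqrt3 .\end{cases}$$

## 5. Examples

The table gives the exponent of $1/\epsilon$ when $\epsilon_1=\epsilon_2=\epsilon$. The Matérn entries for [1] use the later bound $\kappa_T=\tilde O(T^{d/(2\nu+d)})$ from [16].

| Kernel | Bound from [1] | Optimal, fixed $\delta$ | Optimal, $\delta=\epsilon^2$ |
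|---|---|---|---|
| Matérn 5/2 | $10+2d$ | $10/3$ | $8$ |
| Matérn 7/2 | $10+10d/7$ | $14/5$ | $3$ |
| Matérn 9/2 | $10+10d/9$ | $18/7$ | $18/7$ |
| Gaussian | $10$ | $2$ | $2$ |

The bound of [1] is deterministic, whereas ours concerns $\mathrm E\,T$. For fixed $\delta$ this does not affect the order: run Algorithm 1 with $\delta/2$, stop after at most $2\mathrm E\,T/\delta$ evaluations, and apply Markov's inequality.

## 6. Conclusion

The cost of enumerating local minima is the sum of the cost of locating ordinary critical points and the cost of classifying nearly degenerate ones. We found the exact order of the first and the exact exponent of the second. The logarithmic factors in the second term remain open, as does the best dependence of the constants on $d$. The upper bounds concern Algorithm 1, and we do not know whether the acquisition function of ALOE attains them.

# Appendix

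## A. Proof of Theorem 4.2

**Gradient pass.** Levels with $\sqrt L\,h_j^\theta>1$ have $h_j\ge L^{-C}$. Their cells and the children of those cells cost at most $L^C$ in total, even if all are active.

At every other level $j<J$ we have $\beta_jh_j^\theta\le C_0\sqrt{1+J-j}$. By (4.1) with $t=0$, the expected number of cells split at that level is at most $C(1+J-j)^{d/2}$. Both constructions satisfy $n_{j+1}\le C2^{-(J-j)}n_J$. Summing over $j$, the pass has expected cost at most $L^C+Cn_J$. Finally, $u_J\asymp\epsilon_1/\sqrt L$ gives $n_J\le C\Psi(\epsilon_1/\sqrt L)$.

**Hessian pass.** Here $b=\max\{4,\nu+1\}/(\nu-2)$ for the value of $\nu$ used by the pass. This tends to $1$ as $\nu\to\infty$, which covers the Gaussian kernel.

The pass never uses more than $\delta^{-C}$ evaluations. By the first inequality in (4.2), the event $\mathcal A^c$ contributes at most $C$ to the expected cost.

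Fix $j<J'$ and write $h=h_j$, $v=v_j$. Let $r$ be the power of two with $\min\{h,v\}/2<r\le\min\{h,v\}$. Then $hv\le2r$ and $\mu(r)\le CLv$.

Suppose that $\mathcal A$ holds and that $x\in U_Q$ for a cell $Q$ of level $j$. Then $|\nabla f(x)|\le2Lhv$ and $|\lambda_f(x)|\le2Lv$. Let $z$ be the center of a subcell of $Q$ of side $r$ containing $x$, and put $H=\nabla^2f(z)$. By the definition of $\mathcal A$,
$$\|H\|\le L,\qquad|\lambda_{\min}(H)|\le CL^2v,\qquad|\nabla f(z)+H(x-z)|\le CL^2hv .$$
In an eigenbasis of $H$, the coordinate of $\nabla f(z)$ belonging to $\lambda_{\min}(H)$ is thus at most $CL^2hv$ in absolute value. The other coordinates are at most $CL^2r$.

So, given $H$, the gradient lies in a set of volume at most $L^Chvr^{d-1}$. By the density bound and (2.1), these constraints on $(\nabla f(z),H)$ have probability at most $L^Chv^2r^{d-1}$.

There are $(2/r)^d$ possible centers. The expected number of cells split at level $j$ on $\mathcal A$ is therefore at most
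$$L^Chv^2/r\le L^C\max\{v^2,hv\}.$$
Each split costs at most $Ch^{-2\nu}$ evaluations, and
$$h^{-2\nu}\max\{v^2,hv\}=h^{-\max\{4,\nu+1\}}=v^{-b}.$$
Since $v_{J'}\asymp\rho/L^2$, the geometric sum over $j<J'$ is at most $L^C\rho^{-b}$. ∎

## B. Proof of Theorem 4.3

Fix a method with $\mathrm E\,T<\infty$ whose failure event $\mathcal F$ has probability at most $\delta$. It suffices to prove the two terms separately. We append dummy evaluations after time $T$, so that the record $\mathcal D_n$ of the random seed and the first $n$ observations is always defined.

For the Matérn kernel, $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. Hence a fixed $\phi\in C_c^\infty$ satisfies
$$\|\phi((\cdot-z)/h)\|_k\le Ch^{-\nu}\qquad(0<h\le1). \tag{B.1}$$
For the Gaussian kernel and any $z$, the functions
$$\frac{\sigma_f\,(x-z)^{\mathbf i}}{\ell^{|\mathbf i|}\sqrt{\mathbf i!}}\;e^{-|x-z|^2/2\ell^2},$$
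indexed by multi-indices $\mathbf i$, are orthonormal in $\mathcal H$ [17]. In both cases $\mathcal H$ is dense in $C^2(\mathcal X)$ and $C^3(\mathcal X)$. By (G3), $f$ has full support in $C^2(\mathcal X)$, and also in $C^3(\mathcal X)$ if $\nu>3$ or the kernel is Gaussian.

### B.1. The gradient term

Every function close to $|x|^2$ in $C^2(\mathcal X)$ has a local minimum with $\lambda_f\ge1$. So $f$ has such a minimum with some probability $p_0>0$. Take $n=\lceil4\mathrm E\,T/p_0\rceil+n_0$ for a large constant integer $n_0$. By Markov's inequality, if $\delta\le p_0/4$ then
$$\mathrm P(T\le n,\ \widehat S\ne\emptyset)\ge p_0/2.$$
On this event, use measurable selection to choose $z\in\widehat S$ as a function of $\mathcal D_n$.

By (G3) and (G5), the posterior standard deviation of $\partial_1f(z)$ is at least $|\partial_1g(z)|/\|g\|_n$ for every nonzero $g\in\mathcal H$. We obtain a deterministic lower bound $s_n$ as follows.

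*Matérn kernel.* Take $h=n^{-1/(2\nu)}$ and $g=h^\nu\phi((\cdot-z)/h)$, with $\partial_1\phi(0)=1$. Then $\|g\|_n\le C$, so we may take $s_n=cn^{-(\nu-1)/(2\nu)}$.

*Gaussian kernel.* Let $P_q$ be the Chebyshev polynomial of odd degree $q$, and take
$$g(x)=P_q\big((x_1-z_1)/\operatorname{diam}D\big)\,e^{-|x-z|^2/2\ell^2}.$$
Then $|g|\le1$ on $D$ and $|\partial_1g(z)|=q/\operatorname{diam}D$. The absolute values of the coefficients of $P_q$ sum to at most $3^q$, so $\|g\|_k\le C^q\sqrt{q!}$. This is at most $\sqrt n$ for a suitable odd $q\asymp\log n/\log\log n$. We may therefore take $s_n=cq/\sqrt n$.

The method fails if $|\partial_1f(z)|\ge\epsilon_1$. For a normal variable of given variance, this probability is smallest when the mean is zero. Thus
$$\delta\ge\frac{p_0}2\,\mathrm P\big(|\mathcal N(0,1)|\ge\epsilon_1/s_n\big),$$
which forces $s_n\le C\epsilon_1/\sqrt L$. Solving for $n$ gives $n\ge c\Psi(\epsilon_1/\sqrt L)$. For small $c_0$, the same order bound follows for $\mathrm E\,T$.

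### B.2. The Hessian term: a testing inequality

Call the Matérn kernel with $\nu\le3$ the *rough case*, and the remaining kernels the *smooth case*. Put $C_3=4/(\nu-2)$ in the rough case and $C_3=0$ otherwise. Set
$$\gamma=\rho\log^{C_3+1}(1/\rho),\qquad M=\log(1/\gamma).$$
Then $\gamma$ is small, and
$$\epsilon_2\le\gamma,\qquad\sqrt\delta\le\gamma M^{-C_3-1}. \tag{B.2}$$
It suffices to show that $\mathrm E\,T\ge\gamma^{-b}M^{-C}$.

For the Matérn kernel, let $h$ be the smallest power of two with $h^{\nu-2}\ge\gamma M$. For the Gaussian kernel, let $h=1$. In the smooth case $\gamma/h\to0$ as $\gamma\to0$. Put
$$n=\lceil(\gamma Mh^2)^{-2}\rceil .$$
From now on $Q$ denotes a cell of side $h$, and $Q^*$ is the concentric cube of side $3h$ intersected with $\mathcal X$.

**Model functions.** Write $x=(s,y)$ with $y\in\mathbb R^{d-1}$; the variable $y$ is absent if $d=1$. Let $\mathcal G(\eta)$ be the open ball of radius $\eta$

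- about $s^3/6+|y|^2$ in $C^3(\mathcal X)$, in the smooth case;
- about $|y|^2$ in $C^2(\mathcal X)$, in the rough case.

We fix a large $K$ and then a small $\eta$, both depending only on $d$. Constants in $O(\eta)$ depend only on $d$. For functions in $\mathcal G(2K\eta)$, the smallest Hessian eigenvalue is simple, and its unit eigenvector is within $O(\eta)$ of $\pm e_1$.

**Perturbations.** For the Matérn kernel, choose smooth $\phi,\chi$ supported in $[-2,2]^d$ and equal to $s$ and $s^2$, respectively, on $[-3/2,3/2]^d$. For a cell $R$ with center $z$ and side $r$, put
$$\phi_R=r\,\phi((\cdot-z)/r),\qquad\chi_R=r^2\chi((\cdot-z)/r).$$
For the Gaussian kernel, fix $\phi,\chi\in\mathcal H$ within $\eta$ of $s$ and $s^2$ in $C^3(\mathcal X)$, and put $\phi_Q=\phi$, $\chi_Q=\chi$. In both cases $\phi_Q-\phi$ is constant on $Q^*$.

Call $g$ *admissible for $Q$* if it equals $t\phi_Q$ or $t\phi_Q-6\gamma\chi_Q$, with $|t|\le\gamma h$. By scaling, (B.1) and (G5), every admissible $g$ satisfies, for every design,
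$$\sup_{\mathcal X}\|\nabla^lg\|\le C\gamma h^{2-l}\quad(0\le l\le3),\qquad\|g\|_n\le C/M. \tag{B.3}$$

A *shallow minimum* is a critical point whose smallest Hessian eigenvalue lies in $[\gamma,5\gamma]$.

**Lemma B.1.** Let $\pi$ be a probability measure on $[-\gamma h,\gamma h]$, and let $w\ge\gamma^2$. Let $A_Q\subset\mathcal G(K\eta)$ and $\bar A_Q$ be measurable sets of functions such that every $f\in A_Q$ satisfies:

1. $\pi\{t: f+t\phi_Q\text{ has a shallow minimum in }Q^*\}\ge w$;
2. $f+g\in\bar A_Q$ for every $g$ admissible for $Q$.

With $N=\sum_Q\mathbf 1\{f\in\bar A_Q\}$,
$$\sum_Q\mathrm P(A_Q)\le\mathrm E[N;T>n]+10w^{-1}\mathrm E[N;\mathcal F]+e^{-cM^2}.$$

*Proof.* Suppose that $f\in A_Q$ and that $x\in Q^*$ is a shallow minimum of $f+t\phi_Q$, with unit eigenvector $e$. Then $e^\top\nabla^2\chi_Q(x)e\ge1$. So the smallest Hessian eigenvalue of $f+t\phi_Q-6\gamma\chi_Q$ at $x$ is at most $-\gamma$. By (B.2), an accurate set for the first function contains $x$, while an accurate set for the second does not. No set is accurate for both. Hence
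$$w\,\mathrm P(A_Q,\ T\le n)\le\int\sum_g\mathrm P\big(f+g\in\bar A_Q,\ T\le n,\ \widehat S\text{ is inaccurate for }f+g\big)\,\pi(dt),$$
where $g$ runs over the two admissible functions with parameter $t$.

Condition on $\mathcal D_n$, and put $\kappa=\|g\|_n\le C/M\le1$. By the Cameron–Martin theorem, the log density of the law of $f+g$ relative to that of $f$ is distributed as $\mathcal N(\kappa^2/2,\kappa^2)$ under the shifted law. It exceeds $3/2$ with probability at most $e^{-1/(2\kappa^2)}$. Since $e^{3/2}<5$, each probability in the integral is at most
$$5\,\mathrm P(\bar A_Q\cap\mathcal F)+e^{-cM^2}.$$
Also $A_Q\subset\bar A_Q$, because $g=0$ is admissible. Sum over the at most $\gamma^{-C}$ cells, and absorb the polynomial factors into $e^{-cM^2}$. ∎

**Lemma B.2.** Fix linearly independent $\phi_1,\dots,\phi_q\in\mathcal H$ and $p>0$. Suppose that $\mathrm P(f\in\mathcal G')\ge p$. Suppose also that, for each $f\in\mathcal G'$, the set of $t\in[-1,1]^q$ with $f+\sum_i t_i\phi_i\in A$ has volume at least $V$. Then $\mathrm P(A)\ge cV$, where $c$ depends only on $p$ and the $\phi_i$.

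*Proof.* Use (G4), and choose $R_0$ with $\mathrm P(|\xi|>R_0)\le p/2$. With probability at least $p/2$, the function $f^0$ admits a vector $\xi_0$ with $|\xi_0|\le R_0$ and $f^0+\sum_i\xi_{0,i}\phi_i\in\mathcal G'$. For such $f^0$, the values of $\xi$ giving $f\in A$ fill volume at least $V$ in the ball of radius $R_0+\sqrt q$. The density of $\xi$ is bounded below on that ball. ∎

### B.3. The smooth case

Let $\pi$ be uniform and $w=\gamma/(128h)$. Let $A_Q$ consist of all functions in $\mathcal G(K\eta)$ with property 1 of Lemma B.1.

**Probability of the events.** Take $f\in\mathcal G(\eta)$. For $|t|\le1$, the equation
$$\nabla f(s,y)+t\nabla\phi(s,y)=0$$
is an $O(\eta)$ perturbation in $C^2$ of $(s^2/2+t,\,2y)=0$. By contraction and implicit differentiation, it has a solution $(t(s),y(s))$ on $|s|\le1/2$ that is within $O(\eta)$ of $(-s^2/2,0)$ in $C^2$.

The Hessian of $f+t(s)\phi$ at $(s,y(s))$ is within $O(\eta)$ of $\operatorname{diag}(s,2,\dots,2)$ in $C^1$, as a function of $s$. Its smallest eigenvalue $\Lambda(s)$ is therefore within $O(\eta)$ of $s$ in $C^1$. Thus $I=\{s:\gamma\le\Lambda(s)\le2\gamma\}$ is an interval of length between $\gamma/2$ and $2\gamma$, on which $s=O(\eta)$.

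The arc $\{(s,y(s)):s\in I\}$ has diameter at most $3\gamma\le h$, so it lies in some $Q^*$. Since $t''\le-1/2$, the image $t(I)$ contains an interval $[t_0,t_0+\gamma^2/64]$ with $t_0=O(\eta)$. For every $t$ in this interval, $f+t\phi$ has a shallow minimum in $Q^*$.

As $\phi_Q-\phi$ is constant on $Q^*$, it follows that $f+t_1\phi\in A_Q$ whenever $|t_1-t_0|\le\gamma h/2$. Lemma B.2, applied to $\bigcup_QA_Q$, gives
$$\sum_Q\mathrm P(A_Q)\ge c\gamma h .$$

**Overlap.** Let $\bar A_Q$ consist of the functions in $\mathcal G(2K\eta)$ having a point of $Q^*$ with $|\nabla f|+|\lambda_f|\le C\gamma$. For large $C$, property 2 follows from (B.3) and $\gamma/h\to0$.

For $f\in\mathcal G(2K\eta)$, the map $x\mapsto(\lambda_f(x),\nabla_yf(x))$ is within $O(\eta)$ of $(s,2y)$ in $C^1(\mathcal X)$. Any two points with $|\nabla f|+|\lambda_f|\le C\gamma$ are therefore within distance $C\gamma\le h$ of each other. Hence $N\le C$.

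Lemma B.1 now gives
$$c\gamma h\le C\,\mathrm P(T>n)+C\delta h/\gamma+e^{-cM^2}.$$
By (B.2), the last two terms are $o(\gamma h)$. So $\mathrm P(T>n)\ge c\gamma h$, and
$$\mathrm E\,T\ge c\gamma hn\ge c\gamma^{-1}h^{-3}M^{-2}\ge\gamma^{-b}M^{-C}.$$

### B.4. The rough case

Here nearly degenerate points can cluster, so we replace bounded overlap by a second moment estimate.

For $f\in\mathcal G(2K\eta)$ we have $\nabla_y^2f\succeq I$. For each $s$, the map $\nabla_yf(s,\cdot)$ has exactly one zero $y(s)$ in $[-1,1]^{d-1}$, and $y,y'=O(\eta)$. Put $\psi(s)=\partial_sf(s,y(s))$. The critical points of $f$ correspond to the zeros of $\psi$, and
$$\psi'=f_{ss}-f_{sy}f_{yy}^{-1}f_{ys}.$$
On a vector $(\alpha,\alpha y'+u)$, the Hessian form equals $\alpha^2\psi'+u^\top f_{yy}u$. Consequently
$$0<\psi'(s)\le1\quad\Longrightarrow\quad\psi'(s)/2\le\lambda_f(s,y(s))\le\psi'(s). \tag{B.4}$$
Adding a function that depends only on $s$ near $(s,y(s))$, while staying in $\mathcal G(2K\eta)$, leaves $y(s)$ unchanged and adds the derivative of that function to $\psi$.

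Let $s_i$ run over the $1/h$ first coordinates of cell centers that lie in $[-1/2,1/2]$. Define
$$B_i=\{f\in\mathcal G(2K\eta):|\psi(s_i)|\le2\gamma h,\ |\psi'(s_i)|\le16\gamma\}.$$
For a cell $Q$ whose center has first coordinate $s_i$, put $\bar A_Q=B_i\cap\{(s_i,y(s_i))\in Q\}$. Let $A_Q$ consist of the functions in $\bar A_Q\cap\mathcal G(K\eta)$ that satisfy $|\psi(s_i)|\le\gamma h$ and $|\psi'(s_i)|\le4\gamma$ and have a shallow minimum in $Q^*$. For all other cells both sets are empty.

Lemma B.1 applies with $\pi$ the point mass at $0$ and $w=1$. Moreover, $N\le2^d\sum_i\mathbf 1_{B_i}$.

**First moment.** Choose a power of two $\tau\asymp hM^{-C_3}$, so that $\mu(\tau)\le C\gamma/M^2$. By Lemma 2.1, (G1) and a union bound, with probability $1-o(1)$ the Hessian oscillates by at most $C\gamma/M$ on every cell of side $\tau$. The set $\mathcal G'$ of functions in $\mathcal G(\eta)$ with this property therefore has probability at least $c$. For these functions,
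$$|\psi'(s)-\psi'(s_i)|\le\gamma\qquad\text{whenever }|s-s_i|\le\tau .$$

Adding $t_1\phi+t_2\chi$ adds $t_1+2t_2s$ to $\psi$, which preserves this inequality. The pairs $(t_1,t_2)$ that make
$$|\psi(s_i)|\le\gamma\tau,\qquad\psi'(s_i)\in[3\gamma,4\gamma]$$
form a set of area $\gamma^2\tau$ within $O(\eta)$ of the origin. For each such pair, $\psi'\in[2\gamma,5\gamma]$ on $|s-s_i|\le\tau$, so $\psi$ has a zero there. By (B.4) this zero is a shallow minimum. The perturbed function thus lies in $A_Q$ for a cell $Q$ containing $(s_i,y(s_i))$. Applying Lemma B.2 for each $i$ and summing gives
$$\sum_Q\mathrm P(A_Q)\ge c\gamma^2\tau/h\ge c\gamma^2M^{-C_3}. \tag{B.5}$$

**Second moment.** Decompose $f$ along $\phi,\chi$ as in (G4). Given $f^0$, the pair $(\psi(s_i),\psi'(s_i))$ is affine in $\xi$ wherever it is defined, with determinant $2$. Hence $\mathrm P(B_i)\le C\gamma^2h$.

For $i\ne j$, let $r$ be the power of two with $|s_i-s_j|/8<r\le|s_i-s_j|/4$. Cover the slice $\mathcal X\cap\{s=s_j\}$ by $(2/r)^{d-1}$ cells $R$ of side $r$. Let $V_R$ be the event that $\nabla_yf$ has a zero in $R\cap\{s=s_j\}$. These events cover $B_j$. Lemma 4.1, with $X=\nabla^2f$ and $Y$ the value of $\nabla_yf$ at the center of $R$, gives $\mathrm P(V_R)\le Cr^{d-1}$. For $d=1$ this bound is trivial.

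Now decompose
$$f=f^0+\xi_1\phi+\xi_2\chi+\xi_3\phi_R+\xi_4\chi_R.$$
The functions $\phi_R,\chi_R$ vanish near the slice $s=s_i$. All four functions depend only on $s$ near $R$ and near that slice. So $V_R$ is determined by $f^0$. Given $f^0$, the points $y(s_i)$ and $y(s_j)$ are the same for all $\xi$ with $f\in B_i\cap B_j\cap V_R$.

For those $\xi$, the vector $(\psi(s_i),\psi'(s_i),\psi(s_j),\psi'(s_j))$ is affine in $\xi$. Its linear part is block triangular with determinant $4$. By (G4) and (B.1), the density of $\xi$ is at most $Cr^{1-\nu}r^{2-\nu}$. Therefore
$$\mathrm P(B_i\cap B_j)\le C(\gamma^2h)^2r^{3-2\nu}\sum_R\mathrm P(V_R)\le C(\gamma^2h)^2|s_i-s_j|^{3-2\nu}.$$
Since $2\nu-3>1$ and $\gamma^2h^{4-2\nu}\le M^{-2}$, the sum over $j\ne i$ is at most $C\gamma^2h$. Summing over $i$ gives
$$\mathrm E\,N^2\le C\gamma^2. \tag{B.6}$$

Combine Lemma B.1, (B.5), (B.6) and the Cauchy–Schwarz inequality:
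$$c\gamma^2M^{-C_3}\le C\gamma\big(\sqrt{\mathrm P(T>n)}+\sqrt\delta\big)+e^{-cM^2}.$$
By (B.2), $\mathrm P(T>n)\ge c\gamma^2M^{-2C_3}$. Hence
$$\mathrm E\,T\ge c\gamma^2M^{-2C_3}n\ge h^{-4}M^{-C}\ge\gamma^{-4/(\nu-2)}M^{-C}.$$
This completes the proof of Theorem 4.3. ∎

## C. Proofs of Lemmas 2.1 and 3.1

Let $g$ lie in the unit ball of $\mathcal H$. By (B1) and (G3), $|g|\le C$ and $|\Delta_v^mg|\le C|v|^\nu$. The Littlewood–Paley characterization of Hölder–Zygmund spaces [18, §2.5] then gives a decomposition
$$g=\sum_{i\ge0}g_i,\qquad\|\nabla^lg_i\|_\infty\le C_l2^{i(l-\nu)}\quad(l\ge0). \tag{C.1}$$
Put $\alpha=\min\{\nu-2,1\}/2$.

*Proof of Lemma 2.1.* By (C.1), the derivatives of $g$ of order less than $\nu$ are bounded and Hölder continuous, uniformly in $g$. By (G3), the same holds for the mean-square derivatives of $f$. Then (G2) gives the stated path regularity and moments.

For $|x-x'|_\infty\le r\le1$,
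$$\|\nabla^2g(x)-\nabla^2g(x')\|\le C\sum_i2^{i(2-\nu)}\min\{1,2^ir\}\le C\mu(r).$$
Also $\mu(ru)\le C\mu(r)u^\alpha$ for $u\le1$. Apply (G3) and (G2) to the entries of $\nabla^2f(z+r\,\cdot)-\nabla^2f(z)$, where $R=z+[0,r]^d$. ∎

*Proof of Lemma 3.1.* Write $h=h_j$ and $Q=z+[0,h]^d$. Since $m>\nu$, the function $\sum_{i\le j}g_i$ has $m$th derivatives bounded by $Ch^{\nu-m}$. Let $P$ be its Taylor polynomial of degree $m-1$ at $z$. Using $m\ge3$ and $2+\alpha<\nu$, we get
$$\|(g-P)(z+h\,\cdot)\|_{C^{2,\alpha}([0,1]^d)}\le Ch^\nu+C\sum_{i>j}2^{-i\nu}(2^ih)^{2+\alpha}\le Ch^\nu .$$
Interpolation on the unit cube reproduces polynomials of degree less than $m$ and is bounded from $C^0$ to $C^{2,\alpha}$. The same bound therefore holds for the rescaled interpolation error of $g$.

By (G3) and (G2), the rescaled interpolation error of $f$ has expected $C^2$ norm at most $Ch^\nu$. The noise in each node average has standard deviation at most $\sigma h^\nu$, so it contributes the same order. Undoing the scaling proves the bounds for $p_Q$ and for the default $G_Q$.

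For the Gaussian construction, each vertex and coordinate uses at most $q^2u_j^{-2}/r_0+2q\le Cn_j$ evaluations. The noise variance of the resulting estimate is at most
$$\sigma^2\sum_l\frac{w_l^2u_j^2}{q|w_l|}=\frac{\sigma^2u_j^2}{r_0}.$$
Next, $\mathrm{Var}\,\partial_i^{q+1}f=\sigma_f^2\ell^{-2(q+1)}(2q+1)!!$. By Taylor's formula in mean square and (3.1), the error of the noiseless rule has standard deviation at most $qC^{q+1}/\sqrt{(q+1)!}$. This is at most $u_j$ when $C_1$ is large.

Finally, $\sup_Q|G_Q-\nabla f|$ is at most the largest vertex error plus $Ch_j^2\|f\|_{C^3(\mathcal X)}$. Its expectation is therefore at most $Cu_j$. ∎

## D. Sufficient conditions for assumptions

**Lemma D.1.** Let $k$ be a nonzero stationary kernel with a spectral density $\widehat k(\omega)\le C(1+|\omega|)^{-2\nu-d}$. Then (B1) and (B2) hold.

*Proof.* The kernel is bounded and continuous. Since $0<\nu<m$,
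$$\mathrm{Var}\,\Delta_v^mf(x)=\int|e^{i\omega\cdot v}-1|^{2m}\,\widehat k(\omega)\,d\omega\le C\int\min\{1,|\omega||v|\}^{2m}|\omega|^{-2\nu-d}\,d\omega\le C|v|^{2\nu}.$$
This is (B1). A nontrivial linear combination of the distinct first and second partial derivatives has variance $\int|P(\omega)|^2\widehat k(\omega)\,d\omega$ for a nonzero polynomial $P$. The zero set of $P$ has Lebesgue measure zero, so this variance is positive. This is (B2). ∎
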